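# Sharp Identifiability Scaling Laws for Bilinear Inverse Problems and Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choudhary and Mitra bounded the probability that a random input to a bilinear map is unidentifiable in terms of a covering number of the rank two null space of the map. We strengthen their scaling laws in two ways. First, for every bilinear map that they consider, we obtain the optimal decay exponent for Bernoulli and for Gaussian inputs. In both cases it is more than twice theirs. Second, for linear convolution we eliminate the covering number and evaluate the failure probability itself. Two sign vectors of coprime lengths are always identifiable. For even lengths $m\le n$ with $n\notin\{2m,3m\}$, the probability of a nontrivial ambiguity is asymptotic to $2\nu\,2^{-(m+n)/2}$, where $\nu$ is the number of divisors of $\gcd(m,n)/2$. The ratios $n=2m$ and $n=3m$ have explicit laws of their own. For $0/1$ inputs the probability is $(\varphi/2)^{m+n+o(n)}$, where $\varphi$ is the golden ratio, and it decays exponentially for every finite integer alphabet. These results rest on a deterministic theorem: a fixed list of $\exp(O(n/\log n))$ rational filters generates all the ambiguities.

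## I. Introduction

In a bilinear inverse problem (BIP), two unknown vectors are to be recovered from an observation that is linear in each of them. Our running example is blind deconvolution over an alphabet $\mathcal A$:

$$\text{find } (x,y)\in\mathcal A^m\times\mathcal A^n\quad\text{subject to}\quad x\star y=z .$$

Even for $\mathcal A=\{-1,1\}$ the solution need not be unique. The observation $z=(1,0,1,0,0,0,-1,0,-1)$ is produced by both

$$(1,1,1,1)\star(1,-1,1,-1,1,-1)\qquad\text{and}\qquad(1,-1,1,-1)\star(1,1,1,1,1,1).$$

We ask how often this happens for random inputs.

Choudhary and Mitra [1] gave an answer for general BIPs. For symmetric Bernoulli inputs, their Theorem 4 bounds the failure probability by

$$16\exp\Big[H_\epsilon-(m+n)\frac{1-\delta}{4}\Big].\tag{1}$$

Here $H_\epsilon$ is the sum of the metric entropies, at resolution $\epsilon<1/\sqrt2$, of the column spaces and of the row spaces occurring in the rank two null space. The parameter $\delta$ satisfies $1-(1-\sqrt2\epsilon)^2<\delta<1$. Their Theorem 5 treats Gaussian inputs, with a polynomial prefactor and with $\log(1/\sqrt\delta)$ in place of $(1-\delta)/4$.

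This leaves two questions. What are the correct exponents in such a law? And what is the failure probability for convolution with Bernoulli inputs, where [1] does not evaluate $H_\epsilon$?

### A. Contributions

1. Under the hypotheses of [1, Theorems 4 and 5], we more than double the decay exponents. We also show that the new exponents are optimal at every resolution (Theorem 2).
2. We show that all ambiguities of convolution over an integer alphabet come from a subexponential list of filters (Theorem 1).
3. For convolution with Bernoulli inputs, we give a formula for the failure probability that has no complexity parameter and is uniform in both lengths. The exponent in its error term is optimal (Theorem 3). This is the main result.
4. We find the exact exponent for $0/1$ inputs and prove exponential decay for every finite integer alphabet (Theorem 4).

### B. Related Work

After [1], near-optimal and optimal sample complexities were obtained by Li, Lee and Bresler [3] and by Kech and Krahmer [4]. Riegler, Stotz and Bölcskei [5] proved related results for matrix recovery using covering dimension. These works take the bases or the measurements to be generic, so they do not apply to a fixed map with a fixed alphabet. For convolution in the canonical basis, [2] gives negative results over the reals. The description of ambiguities as exchanges of polynomial factors is classical; see [6].

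The closest results for finite alphabets concern irreducibility of random polynomials [7], [8], [9]. Kogler [9] recently proved that a random $0/1$ polynomial of degree $n$ with constant term one is reducible with probability of order $n^{-1/2}$. He also proved that its noncyclotomic part is irreducible outside an event of probability $O(\exp(-cn/\log^4n))$. These statements restrict the possible exchanges of factors, but their error terms are not exponentially small. In the special case of autocorrelation, [9, Theorem 1.3] gives the bound $O((3/4)^{n/4})$, which we improve in Section IV-C. We use no irreducibility theorem.

Several of our tools have precedents. Reduction of sign polynomials modulo two is standard; see [10]. Exposing coefficients one at a time, with a delay set by the first nonzero coefficient of a difference, also appears in [9, Proposition 2.1]. Dubickas and Konyagin [11] gave an exponential bound on the number of integer polynomials of bounded Mahler measure. Dubickas [12] gave a subexponential bound when the measure equals an integer below $n^{1/2-\epsilon}$. Our Lemma 1 covers that range without the integrality assumption. Its proof combines piecewise linear approximation in the manner of Birman and Solomyak [13] with the classical construction of outer functions [14].

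### C. Organization, Reading Guide and Notation

Section II sets up the model, Section III states the results, and Section IV interprets them. Section V concludes. The proofs are in Appendices A–F, of which Appendix C can be read independently.

We identify a vector $(x_0,\dots,x_{m-1})$ with the polynomial $\sum_jx_jt^j$, so that convolution becomes multiplication. The coefficient of $t^j$ in a power series $f$ is $f_j$, and $\|f\|_p$ is the $\ell^p$ norm of the coefficient sequence. We write $f\propto h$ if $f=\lambda h$ for a real $\lambda\ne0$. A *monomial* is a function $\lambda t^j$ with $\lambda\neq0$ and $j\in\mathbb Z$. We put

$$\mathcal L_m=\{-1,1\}^m,\qquad g=\gcd(m,n),\qquad\varphi=\tfrac{1+\sqrt5}{2}.$$

The Mahler measure of $c=c_d\prod_i(t-\alpha_i)$ is $M(c)=|c_d|\prod_i\max(1,|\alpha_i|)$. It is multiplicative and satisfies Landau's inequality $M(c)\le\|c\|_2$. Logarithms are natural.

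## II. System Model

### A. Bilinear Maps and Lifting

Let $S:\mathbb R^m\times\mathbb R^n\to\mathbb R^q$ be bilinear, and let the input be known to lie in a set $\mathcal K$. A pair $(x,y)\in\mathcal K$ is *identifiable* if every pair in $\mathcal K$ with the same image has the form $(\alpha x,y/\alpha)$.

Let $\mathscr S$ be the linear map with $\mathscr S(xy^T)=S(x,y)$. The restricted rank two null space, with zero removed, is

$$\mathcal N=\{X=xy^T-x'y'^T:\ (x,y),(x',y')\in\mathcal K,\ \mathscr S(X)=0,\ X\ne0\}.$$

As in [1], we assume that $\mathcal N$ contains no matrix of rank one. The column space $\mathcal C(X)$ and row space $\mathcal R(X)$ of each $X\in\mathcal N$ are then planes. An unidentifiable pair of nonzero vectors therefore belongs to

$$\mathcal E=\{(x,y):\ x\in\mathcal C(X)\text{ and }y\in\mathcal R(X)\text{ for some }X\in\mathcal N\}.$$

The scaling laws of [1] are bounds on $\Pr(\mathcal E)$.

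**Definition 1 (Complexity).** For $0<s\le1$, let $N(s)$ be the least number of pairs of planes $(U_i,V_i)$ with the following property. For each $X\in\mathcal N$ there is an $i$ such that the orthogonal projections onto $U_i$ and $V_i$ satisfy

$$\|P_{U_i}u\|_2\ge s\|u\|_2\quad(u\in\mathcal C(X)),\qquad\|P_{V_i}v\|_2\ge s\|v\|_2\quad(v\in\mathcal R(X)).$$

In the *Bernoulli model*, $(x,y)$ is uniform on $\mathcal L_m\times\mathcal L_n$, and $\mathcal K$ consists of all pairs of scalar multiples of sign vectors. In the *Gaussian model*, the entries are independent standard normal variables, and $\mathcal K=\mathbb R^m\times\mathbb R^n$.

### B. Ambiguities of Convolution

Besides rescaling, convolution cannot detect opposite shifts of its inputs or their interchange, whenever the prior permits these operations.

**Definition 2 (Ambiguity).** A pair of nonzero vectors $(x,y)\in\mathcal A^m\times\mathcal A^n$ is *ambiguous* if $xy\propto x'y'$ for some $(x',y')\in\mathcal A^m\times\mathcal A^n$ such that neither $x'/x$ nor $x'/y$ is a monomial.

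If $0\notin\mathcal A$ and $m\ne n$, this is exactly unidentifiability under the conic prior generated by $\mathcal A$. If $0\notin\mathcal A$ and $m=n$, the only further ambiguity disregarded is the unavoidable interchange of $x$ and $y$.

## III. Identifiability Results

We begin with two deterministic statements about convolution and then turn to random inputs.

### A. Universal Identifiability

**Proposition 1.** *Let $m<n$. Every pair in $\mathcal L_m\times\mathcal L_n$ is identifiable from its convolution if and only if $\gcd(m,n)=1$.*

*Proof:* Appendix E.

### B. Deterministic Instance Identifiability

The next theorem needs the following count.

**Lemma 1.** *Let $0<\kappa<1/2$ and $n\ge2$. At most $\exp(C_\kappa n/\log n)$ nonzero polynomials $c\in\mathbb Z[t]$ satisfy $\deg c\le n$ and $M(c)\le n^\kappa$.*

*Proof:* Appendix A.

**Theorem 1.** *Let $0<\gamma<1$ and $n\ge2$. There is a set $\mathcal F_n$ of at most $\exp(C_\gamma n/\log n)$ nonzero rational functions with the following property. Let $x,y,x',y'$ be nonzero integer polynomials of degree less than $n$ and $\ell^2$ norm at most $n^\gamma$, with $xy\propto x'y'$. Then, for some $\rho\in\mathcal F_n$,*

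$$\text{(I)}\quad x'\propto\rho x,\ \ y'\propto y/\rho,\qquad\text{or}\qquad\text{(II)}\quad y'\propto\rho x,\ \ x'\propto y/\rho.$$

*If the four polynomials are primitive and $xy=x'y'$, then $\rho$ can be chosen so that these are equalities.*

*Proof:* Appendix B.

All our applications use $\gamma=3/4$.

### C. Random Instance Identifiability

#### 1) General bilinear maps

For $0\le s\le1$, define

$$I(s)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s)=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)}.$$

Thus $I(s)\ge s^2/2$ and $I(1)=\log2$.

**Theorem 2.** *Let $m,n\ge3$ and $0<s<1$, and let $S$ be any bilinear map as in Section II-A.*

*(a) In the Bernoulli model,*

$$\Pr(\mathcal E)\le100\,mn\,N(s)\,e^{-(m+n)I(s)}\qquad\text{and}\qquad\Pr(\mathcal E)\le16\,N(1)\,2^{-(m+n)}.$$

*(b) In the Gaussian model, $\Pr(\mathcal E)\le N(s)\,(1-s^2)^{(m+n-4)/2}$.*

*(c) The exponents are optimal. For even $m,n$ there is a map for which the input is almost surely unidentifiable in both models, while each bound above is $e^{o(m+n)}$ as $m,n\to\infty$ with $s$ fixed.*

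*Proof:* Appendix C.

Section IV-A compares these bounds with (1).

#### 2) Convolution with Bernoulli inputs

By Theorem 1, we may study one filter at a time. For a rational function $\rho$, put

$$\mathcal X_{m,n}(\rho)=\{x\in\mathcal L_m:\rho x\in\mathcal L_n\}.$$

Two kinds of filters turn out to dominate. The first kind is

$$\rho_{k,\omega}=\frac{1-\omega t^k}{1+\omega t^k},\qquad k\ge1,\quad\omega=\pm1.$$

When $2k\mid m$, we associate with it the following set of $2^{m/2}$ vectors:

$$\mathcal P_m(k,\omega)=\{x\in\mathcal L_m:\ x_{j+k}=\omega x_j\text{ whenever }0\le j<m\text{ and }(j\bmod2k)<k\}.$$

The second kind occurs when $n=rm$. It consists of the *block filters* $\sum_{i=0}^{r-1}\pm t^{im}$.

**Lemma 2.**

*(a) For every $\rho$, $|\mathcal X_{m,n}(\rho)|\le2^g$.*

*(b) The set $\mathcal X_{m,m}(\pm\rho_{k,\omega})$ equals $\mathcal P_m(k,\omega)$ if $2k\mid m$, and is empty otherwise. For every other $\rho\ne\pm1$, we have $|\mathcal X_{m,m}(\rho)|\le\varphi^{m/2}$.*

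*(c) If $n=rm$ and $\rho$ is not a block filter, then $|\mathcal X_{m,n}(\rho)|\le2^{m/2}$.*

*Proof:* Appendix D.

Let $\nu(g)$ be the number of integers $k\ge1$ with $2k\mid g$. In particular, $\nu(g)=0$ for odd $g$.

**Theorem 3.** *Let $P(m,n)$ be the probability that a uniformly random pair in $\mathcal L_m\times\mathcal L_n$ is ambiguous. There is an absolute constant $C$ such that, for all $1\le m\le n$ with $n\ge2$,*

$$P(m,n)=2^{1-m}\,\mathbf 1_{\{n=2m\}}+\big(2\nu(g)+4\cdot\mathbf 1_{\{n=3m\}}\big)\,2^{-(m+n)/2}+R(m,n),$$

*where*

$$|R(m,n)|\le e^{Cn/\log n}\,2^{-3(m+n)/5}.$$

*The constant $3/5$ cannot be increased.*

*Proof:* Appendix E.

#### 3) Convolution over other alphabets

**Theorem 4.**

*(a) Let $(x,y)$ be uniform on $\{0,1\}^m\times\{0,1\}^n$, with $2\le m\le n$ and $n\ge5$. For absolute constants $c,C>0$,*

$$c\,(\varphi/2)^{m+n}\le\Pr\big((x,y)\text{ is ambiguous}\big)\le e^{Cn/\log n}(\varphi/2)^{m+n}.$$

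*(b) Let $\mathcal A\subset\mathbb Z$ be finite with $|\mathcal A|\ge2$, and let $n\ge2$. Let $y\in\mathcal A^n$ have independent entries, each taking every value in $\mathcal A$ with probability at least $p>0$. With probability at least*

$$1-\exp\big(-p^2n/3+C_{\mathcal A}\,n/\log n\big),$$

*the vector $y$ is nonzero and no pair $(x,y)$ with $x\in\mathcal A^m$ and $m\le n$ is ambiguous.*

*Proof:* Appendix F.

## IV. Discussion

### A. Comparison of Exponents

The coverings in [1] approximate both vectors of an orthonormal basis of a plane to within $\epsilon$. Every unit vector of the plane is then within $a=\sqrt2\epsilon$ of the span of the two approximants. Hence $N(s)\le e^{H_\epsilon}$ for $s=\sqrt{1-a^2}$.

Every admissible $\delta$ satisfies $\delta>2a-a^2>a>a^2$. It follows that

$$I(s)\ge\frac{1-a^2}{2}>2\cdot\frac{1-\delta}4,\qquad\log\frac1{\sqrt{1-s^2}}=\log\frac1a>2\log\frac1{\sqrt\delta}.$$

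So with the same entropy term, Theorem 2 more than doubles the coefficient of $m+n$ in both models.

Moreover, the bound (1) is never smaller than $e^{-(m+n)/4}$ when $\mathcal N$ is nonempty. For even lengths with $n\ne2m$, Theorem 3 gives the true exponent $\frac12\log2\approx0.347$. No estimate of $H_\epsilon$ could therefore have produced this rate through (1).

### B. The Role of the Alphabet

The restriction on the entries is essential for convolution. In the Gaussian model with $m,n\ge4$, the inputs are almost surely coprime, and each has a real quadratic factor. Exchanging these factors gives a nontrivial second solution, so the failure probability is one. This is consistent with [1, Theorem 5], since the values $\epsilon=0.1$ and $\delta=10^{-4}$ used to illustrate that theorem are not admissible in it.

### C. Autocorrelation

Let $y,y'\in\{0,1\}^n$ have first and last entries equal to one, and let $y^*$ denote the reversal of $y$. Suppose that $y^*y=y'^*y'$ and $y'\notin\{y,y^*\}$. By Theorem 1, $y/\rho\in\{0,1\}^n$ for some nonmonomial $\rho\in\mathcal F_n$. Inequality (6) in Appendix F then leaves at most $|\mathcal F_n|\varphi^n$ possibilities for $y$.

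The probability of such a collision is thus at most $(\varphi/2)^{n+o(n)}$. The base $\varphi/2\approx0.809$ improves the base $(3/4)^{1/4}\approx0.931$ of [9]. The bound in [9] also covers autocorrelations that agree only modulo four, which ours does not.

### D. Cases Left Open

If $g>1$ is odd and $n\notin\{2m,3m\}$, the main terms in Theorem 3 vanish, and the theorem gives only an upper bound. We also do not claim that the exponent in Theorem 4(b) is optimal. All results concern noiseless uniqueness and do not supply an efficient decoder.

## V. Conclusions

We determined the optimal exponents in the trade-off between identifiability and null space complexity, for Bernoulli and for Gaussian inputs. For convolution over integer alphabets, the complexity term can be removed, because a subexponential list of filters accounts for every ambiguity. For sign inputs this yields an asymptotic formula for the failure probability whenever both lengths are even or their ratio is two or three. For $0/1$ inputs it yields the exact exponent.

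## Appendix A: Proof of Lemma 1

We bound $|c|$ on the unit circle by one of a small family of envelopes, and then count the integer polynomials under each envelope. Put

$$\eta=\frac{1-2\kappa}{100},\qquad J=\Big\lceil\frac n{\eta\log n}\Big\rceil,\qquad L=\frac nJ\le\eta\log n,\qquad r=1-\frac1J.$$

**Step 1: smoothing.** For $|t|=1$ we can write $|c(t)|=M(c)\prod_i|1-\beta_it|$, with at most $n$ factors and all $|\beta_i|\le1$. For $|\zeta|\le1$,

$$|1-r\zeta|^2-r|1-\zeta|^2=(1-r)(1-r|\zeta|^2)\ge0.$$

Since $r^{-n/2}\le e^L$, it follows that

$$|c(e^{2\pi\mathrm i\theta})|\le n^\kappa e^{L+U(\theta)},\qquad U(\theta)=\sum_i\log|1-r\beta_ie^{2\pi\mathrm i\theta}|.\tag{2}$$

We have $\int_0^1U=0$ and $|U|\le n\log J$.

With $\zeta=r\beta e^{2\pi\mathrm i\theta}$, the second derivative of $\log(1-\zeta)$ in $\theta$ is $4\pi^2\zeta/(1-\zeta)^2$. Its modulus has integral $4\pi^2|r\beta|/(1-|r\beta|^2)\le20J$. Hence

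$$\int_0^1|U''|\le20nJ.$$

**Step 2: envelopes.** Let $\Gamma_i=[i/J,(i+1)/J)$, and define the integers

$$e_i=\Big\lceil\frac1n\int_{\Gamma_i}|U''|\Big\rceil\quad(0\le i<J),\qquad k_i=\Big\lceil\frac{U(i/J)}L\Big\rceil\quad(0\le i\le J).$$

Then $\sum_ie_i\le21J$ and $J^{-1}\int_{\Gamma_i}|U''|\le Le_i$. The second inequality has two consequences. On $\Gamma_i$, the function $U$ is within $Le_i$ of its linear interpolant. Also,

$$|k_{i+1}-2k_i+k_{i-1}|\le e_{i-1}+e_i+2\qquad(0<i<J).$$

The $e_i$ and these second differences form an integer vector of dimension less than $2J$ and $\ell^1$ norm at most $65J$. There are $e^{O(J)}$ such vectors. Since $|k_0|,|k_1|\le J\log J+1$, the data $(e_i),(k_i)$ take only $e^{O(J)}$ values as $c$ varies.

On $\Gamma_i$, let $V$ be $Le_i$ plus the linear function with endpoint values $Lk_i$ and $Lk_{i+1}$. The function $V$ depends only on the data. On $\Gamma_i$ it satisfies $U\le V\le U+L+2Le_i$, so

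$$\bar V:=\int_0^1V\le43L.$$

**Step 3: polynomials under one envelope.** Fix $V$, and for $|t|<1$ put

$$f(t)=\exp\int_0^1\frac{e^{2\pi\mathrm i\theta}+t}{e^{2\pi\mathrm i\theta}-t}\,\big(\bar V-V(\theta)\big)\,d\theta.$$

This function is analytic and bounded, with $f(0)=1$. Its boundary modulus is $e^{\bar V-V}$ almost everywhere [14]. By (2) and Parseval's identity, every $c$ with envelope $V$ satisfies

$$\|cf\|_2^2\le n^{2\kappa}e^{88L}\le n^{1-12\eta}.$$

Associate with $c$ the integer vector $q$ defined by

$$q_j=\big\lfloor\operatorname{Re}(cf)_j+\tfrac12\big\rfloor,\qquad0\le j\le n.$$

This map is injective. Indeed, if $c$ and $\tilde c$ first differ at index $j$, then $(cf)_j-(\tilde cf)_j=c_j-\tilde c_j$, which is a nonzero integer.

Moreover $|q_j|\le2|(cf)_j|$, so $\|q\|_1\le\|q\|_2^2\le4n^{1-12\eta}$. Thus $q$ is a sum of $\lfloor4n^{1-12\eta}\rfloor$ terms, each of which is zero or a signed coordinate vector.

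The total number of polynomials is therefore at most

$$e^{O(J)}(2n+3)^{4n^{1-12\eta}}\le\exp(C_\kappa n/\log n).\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

Let $\mathcal S$ be the set counted by Lemma 1 with $\kappa=\gamma/2$, and put $\mathcal F_n=\{b/a:a,b\in\mathcal S\}$. This set has the required size and is closed under change of sign.

Divide each of the four polynomials by its content, which does not increase the norms. By Gauss's lemma, after a change of sign we have $xy=x'y'$.

Write $x=ac$ and $x'=ad$, with $c,d$ coprime in $\mathbb Z[t]$. Then $cy=dy'$, so unique factorization gives $b\in\mathbb Z[t]$ with

$$x=ac,\qquad x'=ad,\qquad y=bd,\qquad y'=bc.$$

Landau's inequality applies to each of these four products. Hence

$$\max\{M(a),M(b)\}\cdot\max\{M(c),M(d)\}\le n^\gamma,$$

and one of the two maxima is at most $n^{\gamma/2}$.

If $c,d\in\mathcal S$, then (I) holds with $\rho=d/c$. If $a,b\in\mathcal S$, then (II) holds with $\rho=b/a$. For the normalized polynomials, the relations are equalities. $\blacksquare$

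## Appendix C: Proof of Theorem 2

On $\mathcal E$, one of the $N(s)$ pairs of planes in Definition 1 satisfies both $\|P_{U_i}x\|_2\ge s\|x\|_2$ and $\|P_{V_i}y\|_2\ge s\|y\|_2$. By independence and a union bound, it suffices to estimate

$$\pi_m=\Pr(\|P_Ux\|_2\ge s\|x\|_2)$$

for a fixed plane $U\subset\mathbb R^m$.

**(a)** The function $u\mapsto\log\cosh\sqrt u$ is concave. So for every unit vector $w$ and every $\lambda\ge0$,

$$\mathbb E\,e^{\lambda\sqrt m\langle w,x\rangle}=\prod_j\cosh(\lambda\sqrt m\,w_j)\le(\cosh\lambda)^m.$$

Optimizing Chernoff's bound gives $\Pr(\langle w,x\rangle\ge s'\sqrt m)\le e^{-mI(s')}$ for $0\le s'<1$.

Take $2m$ equally spaced unit vectors in $U$. If $\|P_Ux\|_2\ge s\sqrt m$, then one of them satisfies $\langle w,x\rangle\ge s'\sqrt m$ with $s'=s\cos(\pi/2m)$. Here $s-s'\le\xi:=\pi^2/(8m^2)$.

Let $h$ be the binary entropy function, which satisfies $h(u)\le2\sqrt u$. Since $I$ is increasing and convex,

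$$I(s)-I(s')\le I(1)-I(1-\xi)=h(\xi/2)\le\frac\pi{2m}.$$

Thus $\pi_m\le2m\,e^{\pi/2}e^{-mI(s)}\le10m\,e^{-mI(s)}$, which proves the first bound.

For the second bound, note that a plane projects injectively onto some two coordinates. It therefore contains at most four sign vectors.

**(b)** The ratio $\|P_Ux\|_2^2/\|x\|_2^2$ has the beta distribution with parameters $1$ and $(m-2)/2$. Hence $\pi_m=(1-s^2)^{(m-2)/2}$.

**(c)** Identify $\mathbb R^m$ with $\mathbb C^{m/2}$ and $\mathbb R^n$ with $\mathbb C^{n/2}$. Let $S(x,y)$ be the complex outer product.

Pairs of nonzero vectors have the same image exactly when $(x',y')=(\zeta x,y/\zeta)$ for some $\zeta\in\mathbb C\setminus\{0\}$. The choice $\zeta=\mathrm i$ preserves sign vectors. So every pair of nonzero inputs is unidentifiable in both models.

Each $X\in\mathcal N$ comes from a nonreal $\zeta$. It has rank two, with $\mathcal C(X)=\mathbb Cx$ and $\mathcal R(X)=\mathbb Cy$.

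We use two classical covering results, for fixed $s$ and $m\to\infty$:

- There are $e^{mI(s)+o(m)}$ sign vectors such that every sign vector has normalized inner product at least $s$ with one of them [15].
- There are $(1-s^2)^{-m/2}e^{o(m)}$ unit vectors such that every unit vector has inner product at least $s$ with one of them [16].

If $x$ has normalized real inner product at least $s$ with $w$, then $\|P_{\mathbb Cw}u\|_2\ge s\|u\|_2$ for every $u\in\mathbb Cx$. Taking products of coverings gives $N(s)\le e^{(m+n)I(s)+o(m+n)}$ in the Bernoulli model, and $N(s)\le(1-s^2)^{-(m+n)/2}e^{o(m+n)}$ in the Gaussian model. Finally, $N(1)\le2^{m+n}$ in the Bernoulli model. $\blacksquare$

## Appendix D: Proof of Lemma 2

We use Kraft's inequality in the following form. Arrange a finite set of sequences in its tree of prefixes, and suppose that each node has at most two children. For a sequence $u$, let $B(u)$ be the set of indices $j$ at which the prefix $(u_0,\dots,u_{j-1})$ has two children. At each such branching node, give the two outgoing edges weights whose sum is at most one. Give all other edges weight one. Then the products of the weights along the paths sum to at most one. In particular, if every path has weight at least $W$, there are at most $1/W$ sequences.

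In proving the upper bounds we may assume that the set in question is nonempty. Then $\rho$ is a quotient of sign polynomials, so $\rho\in\mathbb Z[[t]]$ and $\rho_0=\pm1$. Changing the sign of $\rho$, we assume $\rho_0=1$.

**(a)** Write $\rho=b/a$ with $a,b\in\mathbb Z[t]$ coprime. We can take $a$ and $b$ to be divisors of sign polynomials, so their leading and constant coefficients are $\pm1$. Each $x\in\mathcal X_{m,n}(\rho)$ satisfies $x=ac$ and $\rho x=bc$ for some $c\in\mathbb Z[t]$ with leading coefficient $\pm1$.

Modulo two, $c$ divides both $(t^m-1)/(t-1)$ and $(t^n-1)/(t-1)$. Their greatest common divisor is $(t^g-1)/(t-1)$, so $\deg c<g$. The first $g$ coefficients of $x$ therefore determine $c=x/a$, and hence determine $x$.

**(b)** Let $\rho\ne1$. For $x\in\mathcal X_{m,m}(\rho)$, put

$$u=\frac{x+\rho x}2,\qquad v=\frac{x-\rho x}2.$$

These polynomials have coefficients in $\{0,\pm1\}$. Their supports partition $\{0,\dots,m-1\}$, with $u_0=\pm1$ and $v\ne0$. Consequently

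$$\frac vu=\frac{1-\rho}{1+\rho}=\omega t^kf,$$

where $\omega=\pm1$, $k\ge1$ and $f\in1+t\mathbb Z[[t]]$ do not depend on $x$.

*Case $f=1$.* This is the case $\rho=\rho_{k,\omega}$. The support of $u$ and its translate by $k$ partition $\{0,\dots,m-1\}$. Reading from the left, this forces $2k\mid m$ and forces the support to consist of the indices $j$ with $(j\bmod2k)<k$. Thus $x=(1+\omega t^k)u\in\mathcal P_m(k,\omega)$.

Conversely, every $x\in\mathcal P_m(k,\omega)$ has this form, and then $\rho x=(1-\omega t^k)u\in\mathcal L_m$.

*Case $f\ne1$.* Let $l\ge1$ be the least index with $f_l\ne0$. The map $x\mapsto u$ is injective, so we count the polynomials $u$.

The series $(1+\rho)/2=u/x$ has integer coefficients, and all sign vectors of length $m$ are congruent modulo two. So all the polynomials $u$ are congruent modulo two. Their prefix tree is therefore binary, and the children of a branching node are $u_j=1$ and $u_j=-1$.

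Put $\bar v=fu=\omega t^{-k}v$ and $w=\bar v-u$. The coefficient $w_j$ depends only on $u_0,\dots,u_{j-1}$. At a branching node, both $w_j+1$ and $w_j-1$ must lie in $\{0,\pm1\}$. Hence $w_j=0$ and $|u_j|=|\bar v_j|=1$ for $j\in B(u)$. At every other index, $|w_j|\le|u_j|+|\bar v_j|$. Summing over $j$ gives

$$2|B(u)|+\|w\|_1\le\|u\|_1+\|\bar v\|_1=m.\tag{3}$$

Next, $w_{j+l}$ equals $f_lu_j$ plus a function of $u_0,\dots,u_{j-1}$. Its values $e,e'$ at the two children of a branching node are integers with $|e|+|e'|\ge2|f_l|\ge2$.

Let $z=\varphi^{-1/2}$, so that $2z^3\le z^2+z^4=1$. Give the two edges the weights $z^{2+|e|}$ and $z^{2+|e'|}$. Their sum is at most $z^2+z^4$ if one of $e,e'$ vanishes, and at most $2z^3$ otherwise.

By (3), every path has weight at least $z^m$. There are therefore at most $\varphi^{m/2}$ paths.

**(c)** We use induction on $r$. The case $r=1$ follows from (b), so let $r\ge2$.

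Suppose first that $\rho=1+t^m\rho'$ for a power series $\rho'$. Then $\mathcal X_{m,rm}(\rho)\subseteq\mathcal X_{m,(r-1)m}(\rho')$, and $\rho'$ is not a block filter for the length $(r-1)m$. The induction hypothesis applies.

Otherwise, the least $k\ge1$ with $\rho_k\ne0$ satisfies $k<m$. Since $\rho\equiv\sum_{i<r}t^{im}\pmod2$, we have $|\rho_k|\ge2$.

Consider the prefix tree of the vectors $x$, and put $w=\rho x-x$. Then $|w_j|\le2$ for $j<m$, and $|w_j|\le1$ for $j\ge m$.

At a branching index $j$, both $w_j+1$ and $w_j-1$ are signs, so $w_j=0$. The values of $w_{j+k}$ at the two children differ by $2|\rho_k|\ge4$, so they are $2$ and $-2$. It follows that $j+k<m$ and $j+k\notin B(x)$.

Thus $B(x)$ and $B(x)+k$ are disjoint subsets of $\{0,\dots,m-1\}$, and $|B(x)|\le m/2$. Giving every branching edge the weight $1/2$ completes the proof. $\blacksquare$

## Appendix E: Proofs of Proposition 1 and Theorem 3

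For sign vectors, $xy\propto x'y'$ implies $xy=\pm x'y'$. We absorb the sign into $y'$.

**Proof of Proposition 1.** Let $g=1$ and $xy=x'y'$, and put $\rho=y'/x=y/x'$. The set $\mathcal X_{m,n}(\rho)$ contains $\pm x$ and $\pm x'$. It has at most two elements by Lemma 2(a), so $x'=\pm x$.

If $g>1$, choose $c,d\in\mathcal L_g$ with $c\ne\pm d$. Put $a=\sum_{i<m/g}t^{ig}$ and $b=\sum_{i<n/g}t^{ig}$. Then $(ac,bd)$ and $(ad,bc)$ are inequivalent pairs of sign vectors with the same product. $\blacksquare$

**Proof of Theorem 3.** Put $Q=2^{2(m+n)/5}$. We count the ambiguous pairs up to an error of $e^{O(n/\log n)}Q$.

*Step 1: the main families.* For $2k\mid g$ and $\omega=\pm1$, let

$$\mathcal H_{k,\omega}=\mathcal P_m(k,\omega)\times\mathcal P_n(k,-\omega).$$

There are $2\nu(g)\le n$ such families, each of size $2^{(m+n)/2}$. If $n=rm$, also let

$$\mathcal G_r=\{(x,\rho x'):\ x,x'\in\mathcal L_m,\ \rho\text{ a block filter}\},\qquad|\mathcal G_r|=2^{2m+r-1}.$$

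The *main families* are the $\mathcal H_{k,\omega}$, together with $\mathcal G_r$ if $n=rm$ and $r\in\{2,3\}$. The sum of their sizes, divided by $2^{m+n}$, is the main term of the theorem.

*Step 2: few ambiguous pairs lie outside the main families.* By Theorem 1, every ambiguous pair belongs, for some $\rho\in\mathcal F_n$, to one of the sets

$$\mathcal X_{m,m}(\rho)\times\mathcal X_{n,n}(1/\rho),\qquad\rho\ne\pm1,\tag{4}$$

$$\mathcal X_{m,n}(\rho)\times\rho\,\mathcal X_{m,n}(\rho).\tag{5}$$

If $m=n$, then Definition 2 excludes $\rho=\pm1$ in (5) as well, and (5) coincides with (4). So we need (5) only for $m<n$.

Consider (4), and note that $1/\rho_{k,\omega}=\rho_{k,-\omega}$. If $\rho=\pm\rho_{k,\omega}$, then by Lemma 2(b) the set is either empty or equal to $\mathcal H_{k,\omega}$. Otherwise its size is at most $\varphi^{(m+n)/2}\le Q$.

Consider (5) with $m<n$. If $n\notin\{2m,3m\}$, then $m+n\ge5g$, and Lemma 2(a) bounds the size by $2^{2g}\le Q$. If $n=rm$ with $r\in\{2,3\}$, then by Lemma 2(c) the set either lies in $\mathcal G_r$ or has size at most $2^m\le Q$.

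Hence at most $2|\mathcal F_n|Q$ ambiguous pairs lie outside the main families.

*Step 3: few pairs in the main families are unambiguous.* A pair in $\mathcal H_{k,\omega}$ has the same product as the pair of sign vectors $(\rho_{k,\omega}x,\ y/\rho_{k,\omega})$. This shows that it is ambiguous unless $m=n$ and $y=\pm\rho_{k,\omega}x$. There are at most $2^{m/2+1}$ such exceptions.

A pair $(x,\rho x')\in\mathcal G_r$ with $r\ge2$ has the same product as $(x',\rho x)$. This shows that it is ambiguous unless $x'=\pm x$. There are at most $2^{m+r}$ such exceptions.

So each main family contains $O(Q)$ unambiguous pairs.

*Step 4: the overlaps are small.* The families $\mathcal H_{k,1}$ and $\mathcal H_{k,-1}$ are disjoint.

The constraints defining $\mathcal P_m(k,\omega)$ link the coordinates along a perfect matching whose edges have length $k$. For $k\ne k'$ the two matchings share no edge, so their union consists of cycles of length at least four. One sign determines all the others on a cycle. The same holds for length $n$, and therefore

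$$|\mathcal H_{k,\omega}\cap\mathcal H_{k',\omega'}|\le2^{(m+n)/4}\le Q.$$

For a pair in $\mathcal H_{k,\omega}\cap\mathcal G_r$, the vector $x$ and the first $m$ entries of $y$ have at most $2^{m/2}$ choices each. The rest of $y$ has at most $2^{r-1}$ choices. For $r\in\{2,3\}$, this intersection has size $O(Q)$.

By Bonferroni's inequality, the size of the union of the main families is the sum of their sizes up to $O(n^2Q)$. Combining this with Steps 2 and 3, and dividing by $2^{m+n}$, proves the formula.

*Step 5: optimality of $3/5$.* Let $m$ be odd and $n=4m$, so that the main term vanishes. The count in Step 3, applied to $\mathcal G_4$, gives

$$R(m,4m)=P(m,4m)\ge\frac{2^{2m+3}-2^{m+4}}{2^{5m}}=(8-o(1))\,2^{-3(m+n)/5}.\qquad\blacksquare$$

## Appendix F: Proof of Theorem 4

If $(x',y')$ shows that $(x,y)$ is ambiguous, then the filter $\rho$ supplied by Theorem 1 is not a monomial.

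**(a)** Let $\mathcal Y_{m,n}(\rho)$ be the set of nonzero $x\in\{0,1\}^m$ with $\rho x\in\{0,1\}^n$. We claim that, for all lengths $m,n$ and every nonzero $\rho$ that is not a monomial,

$$|\mathcal Y_{m,n}(\rho)|\le\varphi^{(m+n)/2}.\tag{6}$$

Assume that the set is nonempty. Then $\rho=t^e\sigma$ with $\sigma\in1+t\mathbb Z[[t]]$. If $e>0$, delete the first $e$ entries of every $\rho x$. If $e<0$, delete the first $|e|$ entries of every $x$. The deleted entries are zeros and the lengths only decrease, so we may assume $e=0$. Multiplication by $\rho$ maps $\mathcal Y_{m,n}(\rho)$ bijectively onto $\mathcal Y_{n,m}(1/\rho)$, so we may also assume $m\le n$.

Let $k\ge1$ be the least index with $\rho_k\ne0$, and put $w=\rho x-x$. Consider the prefix tree of the vectors $x$, as in Appendix D. At a branching index $j$, both $w_j$ and $w_j+1$ lie in $\{0,1\}$, so $w_j=0$. The two children have different values of $w_{j+k}$. At least one of these is nonzero, so $j+k<n$.

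With $z=1/\varphi$, assign weights as follows:

- If $j+k<m$, a child gets weight $z^2$ when $w_{j+k}\ne0$, and weight $z$ otherwise.
- If $j+k\ge m$, each child gets weight $z^{3/2}$.

These weights are admissible because $z+z^2=1$ and $2z^{3/2}<1$.

Along a path, the branching indices and the indices $i<m$ with $w_i\ne0$ form disjoint subsets of $\{0,\dots,m-1\}$. At most $n-m$ branching indices satisfy $j+k\ge m$. So the path has weight at least $z^{m+(n-m)/2}$, which proves (6).

Nonzero $0/1$ polynomials are primitive and have lowest nonzero coefficient one. Theorem 1 therefore applies with equalities. It covers the ambiguous pairs by at most $2|\mathcal F_n|$ sets of the forms (4) and (5), with $\mathcal Y$ in place of $\mathcal X$ and with $\rho$ not a monomial. By (6), each set has size at most $\varphi^{m+n}$. This proves the upper bound.

For the lower bound, take nonzero $a\in\{0,1\}^{m-1}$ and $b\in\{0,1\}^{n-1}$, each without two adjacent ones. The pairs $(a,(1+t)b)$ and $((1+t)a,b)$ lie in $\{0,1\}^m\times\{0,1\}^n$ and have the same product. The first pair is thus ambiguous unless $b$ is a shift of $a$. In terms of the Fibonacci numbers, with $F_1=F_2=1$, the number of ambiguous pairs is at least

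$$(F_{m+1}-1)(F_{n+1}-1-n)\ge c\,\varphi^{m+n}.$$

**(b)** Let $\sigma$ be a nonconstant real power series with $\sigma_0\ne0$. Let each of the sets $T_0,T_1,\dots$ be either $\mathcal A$ or $\{0\}$, with at most $n$ of them equal to $\mathcal A$. We claim that

$$\Pr\big((\sigma y)_j\in T_j\text{ for all }j\ge0\big)\le(1-p^2/3)^n.\tag{7}$$

Let $k\ge1$ be the least index with $\sigma_k\ne0$, and put $w=(\sigma-\sigma_0)y$. Call an index $j<n$ *open* if $\sigma_0\mathcal A+w_j\subseteq T_j$, and *closed* otherwise. This is decided by $y_0,\dots,y_{j-1}$.

If $j$ is open, comparing cardinalities gives $\sigma_0\mathcal A+w_j=T_j=\mathcal A$. Comparing averages then gives

$$w_j=w^*:=(1-\sigma_0)\,|\mathcal A|^{-1}\sum_{a\in\mathcal A}a.$$

Call an index $j<n$ a *miss* in either of two cases:

- $j+k<n$ and $w_{j+k}\ne w^*$;
- $j+k\ge n$ and $w_{j+k}\ne0$.

The coefficient $w_{j+k}$ is $\sigma_ky_j$ plus a function of the earlier entries. At most one value of $y_j$ therefore avoids a miss, and the conditional probability of a miss is at least $p$.

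On the event in (7), there are at most twice as many misses as closed indices. Indeed, a miss of the first kind makes $j+k$ closed. A miss of the second kind requires $T_{j+k}=\mathcal A$ with $j+k\ge n$. The number of indices $i\ge n$ with $T_i=\mathcal A$ is at most the number of indices $i<n$ with $T_i=\{0\}$, and all of the latter are closed.

Put $\theta=1-p/3$ and

$$Z_j=\mathbf 1_{\{(\sigma y)_j\in T_j\}}\;\theta^{\,\mathbf 1\{j\text{ is a miss}\}-2\cdot\mathbf 1\{j\text{ is closed}\}}.$$

Condition on $y_0,\dots,y_{j-1}$. If $j$ is open, the expectation of $Z_j$ is at most $1-p+p\theta=1-p^2/3$. If $j$ is closed, it is at most $(1-p)\theta^{-2}\le\theta\le1-p^2/3$. Hence

$$\mathbb E\prod_{j<n}Z_j\le(1-p^2/3)^n.$$

The product is at least one on the event in (7), which proves the claim.

By enlarging $C_{\mathcal A}$, we may assume that $\sqrt n\max_{a\in\mathcal A}|a|\le n^{3/4}$. Suppose that some pair $(x,y)$ with $m\le n$ is ambiguous. In both cases of Theorem 1, we have $y/\rho\propto q$ for a nonmonomial $\rho\in\mathcal F_n$ and some $q\in\mathcal A^\ell$ with $\ell\le n$.

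Write $q=t^e\sigma y$ with $\sigma_0\ne0$. The filter $\rho$ determines $e$ and $\sigma/\sigma_0$. The number $\sigma_0$ is a quotient of two nonzero elements of $\mathcal A$. So there are at most $n|\mathcal A|^2|\mathcal F_n|$ possible triples $(\sigma,e,\ell)$.

For each triple, apply (7) with $T_j=\mathcal A$ when $0\le j+e<\ell$, and $T_j=\{0\}$ otherwise. A union bound, together with $\Pr(y=0)\le(1-p)^n$, completes the proof. $\blacksquare$
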